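# THE COST OF A SHARED SLOPE: SHARP WIDTH FOR TANH MLPS WITH BOUNDED READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

QUILL approximates analytic functions by single-hidden-layer tanh networks with one shared slope and a readout of bounded $\ell_1$ norm. Its width is logarithmic in $1/\varepsilon$ while the error $\varepsilon$ stays above a floor. We determine the optimal width of this architecture as $\varepsilon\to0$. Let $f$ be nonconstant and real analytic on $[-1-d,1+d]$, and let the readout budget $M$ be half its total variation there. With the slope, centers and readout all optimized, the least width giving error $\varepsilon$ on $[-1,1]$ is

$$\Big(\frac{2}{\pi^2d}+o(1)\Big)\log\frac1\varepsilon\,\log\log\frac1\varepsilon .$$

For squaring with any fixed budget $M>1$, this holds with $d=\sqrt M-1$. Logarithmic width therefore does not extend to arbitrary precision. The order stays the same when any fixed number of distinct slopes is allowed. For one shared slope and targets whose nearest real singularity is a pole, we also find the sharp width under every growing budget $M=\varepsilon^{-o(1)}$.

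## 1 INTRODUCTION

Running arithmetic inside a network's weights requires modules that are both small and insensitive to rounding. QUILL (Anonymous, 2026) builds them from translates of a single tanh feature. It reports width $O(\log(1/\varepsilon))$ together with a readout norm that does not grow with width. The readout norm matters because it is the worst-case factor by which errors in the hidden activations reach the output.

These guarantees hold at a fixed relative bandwidth $\lambda$, above an aliasing floor proportional to $e^{-\pi^2/\lambda}$. Decreasing $\lambda$ lowers the floor but worsens the other constants, and the formal statement (Corollary A.3.1 of that paper) makes no claim about the joint limit. This leaves open whether better centers, a better halo or a better solver could give logarithmic width at every precision. We show that none can.

The first obstruction comes from outside the interval. A network with a small slope and a bounded readout is analytic in a wide strip. If it matches the target to many digits on $[-1,1]$, it must keep following the target beyond the endpoints, until it has more variation than its readout allows. The slope must therefore grow.

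The second obstruction comes from inside the interval. A shared-slope network is periodic in the imaginary direction, and the target is not. We show that this mismatch costs a number of neurons proportional to the slope for each digit of accuracy, wherever the centers lie. The two costs multiply, and one construction attains both with their exact constants.

Our contributions are:

- **The optimal shared-slope width (Section 3.2):** We find the leading constant for each individual target whose analytic continuation exhausts the readout budget. For targets whose nearest real singularity is a pole, we also determine how a growing budget reduces the width.
- **Aliasing for arbitrary centers (Section 3.3):** For every nonconstant analytic target and large slopes, no choice of centers or readout improves the constant $\pi^2$ in QUILL's aliasing exponent.
- **Several slopes (Section 4):** Under the same fixed-budget assumption, any fixed number of distinct slopes still requires order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ neurons.

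## 2 RELATED WORK

**Constructive tanh approximation.** Mhaskar (1996) and De Ryck et al. (2021) obtain geometric or nearly geometric rates for analytic targets, using weights that grow rapidly with the accuracy. QUILL is the closest work, and we reuse its density formula and its midpoint estimate. Li et al. (2026) prove sharp Sobolev rates for translates of a fixed tanh. Attali (2026) derives lower bounds for coefficient-constrained analytic networks by comparison with polynomial approximation. Polynomials of degree $O(\log(1/\varepsilon))$ suffice for our targets, so the extra factor proved here needs a different argument.

**Saturation and stability.** Error floors at fixed feature overlap are well known in quasi-interpolation (Maz'ya & Schmidt, 2007). Adcock et al. (2022) give joint upper bounds on error and coefficient norm for equispaced Gaussians with exterior centers. Platte et al. (2011) prove that stable recovery from equispaced samples cannot converge geometrically. Our lower bounds allow arbitrary centers and complete knowledge of the target.

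**Rational approximation and analytic continuation.** A shared-slope network is a rational function of $e^{2\gamma x}$, a correspondence emphasized by Huybrechs & Trefethen (2023). For $f(x)=x$ and a fixed slope, the convergence rate in width follows from the theory of Markov functions (Gonchar, 1978). Our aliasing bound covers all nonconstant analytic targets and is uniform in the slope and the width. Its proof is a rectangular version of Carleman's formula. The slope bound applies the exponential loss of digits along a channel quantified by Trefethen (2020). The construction combines three classical tools: Cauchy-integral splitting, double-exponential decay as in Takahasi & Mori (1974), and Carathéodory's theorem.

## 3 THE OPTIMAL WIDTH OF SHARED-SLOPE MLPS

We state the width law and then describe the three results behind it. Proofs appear in Appendices A and B.

### 3.1 NETWORKS AND READOUT BUDGETS

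**Networks.** Let $\Omega=[-1,1]$ and $\|g\|_2^2=\frac12\int_\Omega|g|^2$. We consider

$$q(x)=b+\sum_{j=1}^W w_j\tanh\big(\gamma_j(x-x_j)\big),\qquad \gamma_j>0,\quad b,w_j,x_j\in\mathbb R. \tag{1}$$

The readout norm is $\sum_j|w_j|$, and the bias is unrestricted. Let $W_K(f,\varepsilon,M)$ be the least width of a network with at most $K$ distinct slopes, readout norm at most $M$, and $\|f-q\|_2\le\varepsilon$. When $K=1$, we write $\gamma$ for the slope and $\lambda=2\gamma/W$ for the relative bandwidth. Throughout,

$$L=\log(1/\varepsilon),\qquad m=\max\{1,\log M\}.$$

**The reach of a budget.** Put $I_r=[-1-r,1+r]$ and $V(r)=\int_{I_r}|f'|$. A network with readout norm $M$ has total variation at most $2M$, so it can follow $f$ only over a limited distance $d>0$ beyond $\Omega$. We treat two settings.

- **(A) Fixed budget.** The target $f$ is nonconstant and real analytic on $I_d$, and $M=V(d)/2$.
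- **(B) Growing budget.** The target $f$ is real analytic on $(-1-d,1+d)$ and has a pole at one of the endpoints. The budget satisfies $M\to\infty$ and $\log M=o(L)$.

Setting (A) covers every fixed $M>V(0)/2$ when $V$ is unbounded, as it is for polynomials, exponentials, sines and reciprocals. Some such condition is needed, since $f=\tanh$ takes one neuron.

### 3.2 BOUNDED READOUTS COST AN ITERATED LOGARITHM

**Theorem 3.1 (Sharp width).** *In either setting, as $\varepsilon\to0$,*

$$W_1(f,\varepsilon,M)=\Big(\frac{2}{\pi^2d}+o(1)\Big)\,L\log\frac Lm. \tag{2}$$

*The same formula holds for uniform error. Every sequence of admissible networks attaining (2) has*

$$\gamma=(1+o(1))\frac{\log(L/m)}{d},\qquad \lambda=(1+o(1))\frac{\pi^2}{L}. \tag{3}$$

| Target on $[-1,1]$ | Readout budget | $\lim W_1/(L\log L)$ |
|---|---|---|
| $x$ | fixed $M>1$ | $2/\big(\pi^2(M-1)\big)$ |
| $x^2$ | fixed $M>1$ | $2/\big(\pi^2(\sqrt M-1)\big)$ |
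| $e^x$ | fixed $M>\sinh1$ | $2/\big(\pi^2(\operatorname{arsinh}M-1)\big)$ |
| $1/(2-x)$ | $M=\exp(L^\alpha)$, $0<\alpha<1$ | $2(1-\alpha)/\pi^2$ |

Table 1: Leading constants from Theorem 3.1. The second row is the squaring module from which QUILL builds its multipliers.

**Corollary 3.1.1 (The price of logarithmic width).** *Let $f$ be as in setting (B). If shared-slope networks attain error $\varepsilon\to0$ with width $O(L)$, then their readout norms are eventually at least $\varepsilon^{-c}$ for some $c>0$.*

*Proof.* Otherwise a subsequence obeys a budget with $M\to\infty$ and $\log M=o(L)$. Along it, (2) forces $W/L\to\infty$. □

For such targets, logarithmic width thus requires a number of guard bits proportional to the number of output bits, under worst-case activation errors.

### 3.3 MOVING THE CENTERS DOES NOT REDUCE ALIASING

**Theorem 3.2 (Aliasing lower bound).** *Let $f$ be nonconstant and real analytic on $\Omega$, and let $\eta>0$. There are $c,\gamma_0>0$, depending only on $f$ and $\eta$, such that every network with shared slope $\gamma\ge\gamma_0$ satisfies*

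$$\|f-q\|_{\infty,\Omega}\ge\frac c\gamma\exp\Big(-(1+\eta)\frac{\pi^2}{\lambda}\Big). \tag{4}$$

The centers and the readout are unrestricted here. At fixed $\lambda$, the factor $1/\gamma$ also matches the factor $1/W$ in QUILL's aliasing term.

### 3.4 THE READOUT BUDGET SETS THE SLOPE

**Proposition 3.3 (Necessary slope).** *In either setting, shared-slope networks with readout norm at most $M$ and $\|f-q\|_2\le\varepsilon$ have $\gamma\ge(1-o(1))\log(L/m)/d$.*

Theorem 3.2 asks for about $2\gamma L/\pi^2$ neurons, and inserting this slope gives the lower bound in (2).

### 3.5 A SPARSE HALO ATTAINS THE BOUND

The matching network keeps QUILL's equispaced core and replaces its boundary correction. We continue $f'$ almost to the ends of $I_d$ and cut it off by a correction that decays doubly exponentially toward $\Omega$. The resulting mixture of features has mass at most $M$. Its exterior part acts on $\Omega$ through only $O(L/\gamma)$ significant moments. That many neurons can therefore replace it without increasing the readout norm.

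## 4 SEVERAL SLOPES DO NOT CHANGE THE ORDER

A natural repair is to use gentle slopes in the interior and steep slopes near the boundary. No fixed number of scales restores logarithmic width.

**Theorem 4.1 (Finitely many slopes).** *In setting (A), for every fixed $K\ge1$,*

$$W_K(f,\varepsilon,M)=\Theta(L\log L).$$

*The slopes may depend on $\varepsilon$. The implied constants may depend on $f$, $M$ and $K$.*

The network no longer has a single period. We instead average its derivative over the imaginary period of each steep group of neurons, which removes that group exactly. If the width is a small multiple of $L\log L$, there are too few poles to disturb these averages. The remaining gentle neurons must then follow $f$ beyond $I_d$, which exceeds the budget. Appendix C gives the proof.

## 5 DISCUSSION

QUILL's restriction to tolerances above a floor cannot be removed while the readout stays bounded. Its equispaced core and aliasing exponent are nevertheless optimal to leading order. Under a fixed budget, the optimal slope grows like $(\log W)/d$, whereas a fixed bandwidth makes it linear in $W$.

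These are asymptotic statements in exact arithmetic. In FP64, $\log L$ is below four, so they do not conflict with QUILL's experiments. Our construction uses the analytic continuation of $f$ and is not an algorithm for recovery from samples. We do not determine the leading constant for $K\ge2$, and the lower bounds do not cover deep networks or a growing number of slopes.

## A LOWER BOUNDS FOR A SHARED SLOPE

Limits are taken along any sequence $\varepsilon\to0$. Positive constants $c,C$ may change between lines and never depend on $\varepsilon$ or on the network. We use

$$|\tanh(u+iv)|\le\frac1{|\cos v|},\qquad |\cosh(u+iv)|\ge|\cos v|\cosh u. \tag{A.1}$$

### A.1 TWO REDUCTIONS

**Lemma A.1 (Very steep neurons).** *Let $q$ be any network (1) with $W\le L^{3/2}$, readout norm at most $M=e^{o(L)}$, and $\|f-q\|_2\le\varepsilon$. Let $q_\circ$ consist of its neurons with slope at most $L^4$. Then $|f'-q_\circ'|\le e^{-L/3}$ on $\Omega$, outside a set of measure $o(1)$.*

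*Proof.* Put $g=f-q$ and $s=\varepsilon^{1/2}$. Discard $x$ if $x+s\notin\Omega$, if $|g|$ exceeds $L\varepsilon$ at $x$ or $x+s$, or if $x$ is within $2L^{-2}$ of a center. By Chebyshev's inequality and the bound on $W$, the discarded set has measure $o(1)$.

For any remaining $x$, a feature of slope $\gamma>L^4$ has derivative at most $4\gamma e^{-2\gamma/L^2}\le\varepsilon$ on $[x,x+s]$. Also $|(f-q_\circ)''|\le C(1+ML^8)$. Taylor's theorem gives

$$|f'(x)-q_\circ'(x)|\le 2L\varepsilon/s+M\varepsilon+Cs(1+ML^8)=e^{-L/2+o(L)}.\qquad\square$$

**Lemma A.2 (Uniform error).** *If all slopes are at most $L^4$, the readout norm is at most $e^{o(L)}$, and $\|f-q\|_2\le\varepsilon$, then $\|f-q\|_{\infty,\Omega}\le e^{-(1-o(1))L}$.*

*Proof.* For each fixed $k$, the error $g=f-q$ has $\|g^{(k)}\|_\infty\le e^{o(L)}$. Apply the Gagliardo–Nirenberg inequality

$$\|g\|_\infty\le C_k\big(\|g\|_2^{1-\vartheta}\|g^{(k)}\|_\infty^{\vartheta}+\|g\|_2\big),\qquad\vartheta=\frac1{2k+1},$$

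and take $k$ arbitrarily large. □

### A.2 PROOF OF THEOREM 3.2

**A bound on vertical lines.** Fix $t$ with $[t-\gamma^{-1},t]\subset\Omega$. Put $\zeta=e^{2\gamma(z-t)}$ and $\zeta_j=e^{2\gamma(x_j-t)}$. Then

$$P(\zeta)=q(z)\prod_{j=1}^W\frac{\zeta+\zeta_j}{1+\zeta_j}$$

is a polynomial of degree at most $W$, bounded by $\|q\|_{\infty,\Omega}$ on $[1/2,1]$. Bernstein's growth inequality bounds it by $15^W\|q\|_{\infty,\Omega}$ on $|\zeta|=1$. Since $|e^{2i\gamma y}+\zeta_j|\ge(1+\zeta_j)|\cos\gamma y|$,

$$|q(t+iy)|\le\|q\|_{\infty,\Omega}\big(15/|\cos\gamma y|\big)^W. \tag{A.2}$$

**A normalized error.** Let $Z$ be the finite set consisting of $\pm1$ and the zeros of $f'$ in $\Omega$. Choose $a>0$ so small that

$$S=\{s\in\Omega:\operatorname{dist}(s,Z)\ge2a\}$$

has measure at least $2/(1+\eta/2)$. Constants below depend only on $f$ and $a$.

Put $\delta=\pi/(2\gamma)$, so that $q(z+2i\delta)=q(z)$. For $s\in S$, consider the rectangle $[s-a,s+a]+i[0,2\delta]$ and the function

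$$R(z)=\frac{q(z)-f(z)}{f(z-2i\delta)-f(z)}.$$

The denominator is $-2i\delta f'(z)+O(\delta^2)$. For large $\gamma$, its modulus is at least $1/(C_1\gamma)$ on the rectangle.

Set $\varepsilon'=C_1\gamma\|f-q\|_{\infty,\Omega}$. If $\varepsilon'>1/2$, then (4) already holds. Otherwise $|R|\le\varepsilon'$ on the bottom edge, and periodicity gives $|R-1|\le1/2$ on the top edge. The poles of $R$ in the rectangle are simple and lie among the points $x_j+i\delta$.

**Green's identity.** Let $u=\log|R|$ and $\omega=\pi/(2a)$, and define

$$\varphi(t)=\cos(\omega t)\mathbf 1_{|t|\le a},\qquad \psi(x+iy)=\varphi(x-s)\frac{\sinh\omega y}{\omega}.$$

The function $\psi$ is harmonic and nonnegative in the rectangle, and it vanishes on the bottom and on both sides. Green's identity gives

$$\oint(\psi\,\partial_nu-u\,\partial_n\psi)=2\pi\Big(\sum_{\rm zeros}\psi-\sum_{\rm poles}\psi\Big)\ge-\frac{2\pi\sinh\omega\delta}{\omega}\sum_j\varphi(x_j-s). \tag{A.3}$$

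Zeros or poles on the three edges where $\psi=0$ are handled by small indentations, whose contributions tend to zero. We bound each part of the boundary integral from above.

- *Bottom.* The contribution is $\int u(x)\varphi(x-s)\,dx\le(2/\omega)\log\varepsilon'$.
- *Top.* Here $\log R=u+iv$ has a bounded branch, so $\int u\,\psi_y=O(1)$. The Cauchy–Riemann equations and integration by parts give $\int\psi\,u_y=\int\psi_xv=O(1)$.
- *Sides.* Here $-\partial_n\psi=\sinh\omega y\in[0,C/\gamma]$. By (A.2), $u\le\log(C\gamma)+W\log(15/|\cos\gamma y|)$. Integration over $0\le y\le\pi/\gamma$ gives at most $C(W+\log\gamma)/\gamma^2$.

Since $2\pi\sinh(\omega\delta)/\omega\le\pi^2/\gamma+C/\gamma^2$, inequality (A.3) becomes

$$\frac2\omega\log\frac1{\varepsilon'}\le\frac{\pi^2}{\gamma}\sum_j\varphi(x_j-s)+\frac{CW}{\gamma^2}+C.$$

Integrate over $s\in S$ and use $\int\varphi=2/\omega$:

$$|S|\log\frac1{\varepsilon'}\le\frac{\pi^2W}{\gamma}+\frac{CW}{\gamma^2}+C.$$

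For $\gamma\ge\gamma_0$, this gives $\log(1/\varepsilon')\le(1+\eta)\pi^2W/(2\gamma)+C$, which is (4). □

### A.3 PROOF OF PROPOSITION 3.3

The next lemma is a finite-rectangle form of the channel estimate in Trefethen (2020).

**Lemma A.3 (Continuation along a channel).** *Let $x\ge1$. Suppose $g$ is holomorphic with $|g|\le B$ on $[1-2\sigma,x+\sigma]+i[-\sigma,\sigma]$, and $|g|\le\varepsilon'<B$ on $[1-2\sigma,1]$. Then*

$$\log\frac B{|g(x)|}\ge e^{-\pi}e^{-\pi(x-1)/(2\sigma)}\log\frac B{\varepsilon'}.$$

*Proof.* The function $u=\log(B/|g|)/\log(B/\varepsilon')$ is nonnegative and superharmonic. Put $\omega=\pi/(2\sigma)$. Applying the minimum principle separately above and below $[1-2\sigma,1]$ gives

$$u(t+iy)\ge\sin(\omega(1-t))\,\frac{\sinh(\omega(\sigma-|y|))}{\sinh(\pi/2)}.$$

In particular, $u(1-\sigma+iy)\ge\cos(\omega y)/\sinh(\pi/2)$. A second comparison, on $[1-\sigma,x+\sigma]+i[-\sigma,\sigma]$, gives

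$$u(t+iy)\ge\frac{\cos(\omega y)\sinh(\omega(x+\sigma-t))}{\sinh(\pi/2)\sinh(\omega(x-1)+\pi)}.$$

Evaluate at $t=x$, $y=0$. □

Suppose the proposition fails. Then for some $d'>d$, along a subsequence,

$$\gamma\le\Gamma:=\frac{\log(L/m)}{d'}.$$

Choose $r\in(d,d')$, close enough to $d$ in setting (A) that $f$ is analytic on $I_r$. Choose $\kappa\in(r/d',1)$, and put $\sigma=\kappa\pi/(2\Gamma)$, which tends to zero.

Accuracy on $\Omega$ implies $|b|\le M+C$. By (A.1), $|q|\le C(1+M)$ on $|\Im z|\le\sigma$. Lemma A.2 gives uniform error at most $e^{-L/2}$ on $\Omega$. We apply Lemma A.3 with $\log B=O(m)$ and $1\le x\le1+r$. Its right-hand side is at least

$$cL(m/L)^{r/(\kappa d')}=cm\,(L/m)^{1-r/(\kappa d')},$$

whose ratio to $m$ tends to infinity. Thus $g(x)\to0$ uniformly, for each of the following choices of $g$.

In setting (A), take $g=f-q$ and argue at both ends of $\Omega$. Then $q\to f$ uniformly on $I_r$. Lower semicontinuity of total variation gives $V(r)\le2M=V(d)$. This is impossible because $f$ is analytic and nonconstant.

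In setting (B), reflect if necessary so that the pole is at $1+d$, and let $p$ be its order. Take $g(z)=(z-1-d)^p(f(z)-q(z))$ and $x=1+d$. Then $g(1+d)$ is a nonzero constant independent of $\varepsilon$, again a contradiction. □

### A.4 THE LOWER BOUND IN THEOREM 3.1

We may assume $W\le L^{3/2}$. If $\gamma>L^4$ along a subsequence, Lemma A.1 forces $f'\equiv0$. Hence $\gamma\le L^4$ eventually, and Lemma A.2 applies.

Proposition 3.3 gives $\gamma\to\infty$. For every $\eta>0$, Theorem 3.2 then yields

$$(1-o(1))L\le(1+\eta)\frac{\pi^2W}{2\gamma}+O(\log L).$$

Therefore

$$W\ge(1-o(1))\frac{2\gamma L}{\pi^2}\ge(1-o(1))\frac{2}{\pi^2d}L\log\frac Lm.$$

A sequence attaining (2) makes both inequalities asymptotic equalities, which proves (3). □

## B THE MATCHING CONSTRUCTION

Fix $0<r<d$, $0<\eta<r/3$ and $0<\kappa<1$. Constants may depend on these choices. Set $\mu=1$ in setting (A), and $\mu=\max\{1,(\log M)/24\}$ in setting (B). With $c_\kappa=\cos(\kappa\pi/2)$, define $\gamma>0$ by

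$$\mu c_\kappa\cosh\big(\kappa\gamma(r-3\eta)\big)=2L,\qquad\text{so that}\qquad\gamma=(1+o(1))\frac{\log(L/m)}{\kappa(r-3\eta)}. \tag{B.1}$$

Put $\ell=1+r$ and $\delta=\pi/(2\gamma)$. Note that $\delta\to0$.

### B.1 CUTTING OFF THE TARGET

Let $E(z)=\exp(-\mu\cosh(\kappa\gamma z))$. Since $\cosh\pi<12$,

$$|E(z)|\le e^{-\mu c_\kappa\cosh(\kappa\gamma\Re z)}\quad(|\Im z|\le\delta),\qquad|E(z)|^{-1}\le e^{12\mu}\quad(|z|=2\delta).$$

For $t=\pm\ell$, let $C_t^+$ and $C_t^-$ be the right and left halves of the positively oriented circle $|\zeta-t|=2\delta$. Define

$$H_t^\pm(z)=\frac{E(z-t)}{2\pi i}\int_{C_t^\pm}\frac{f'(\zeta)\,d\zeta}{E(\zeta-t)(\zeta-z)}.$$

Inside that circle, $f'=H_t^++H_t^-$. The following pieces therefore join to form a function holomorphic near the strip $|\Im z|\le\delta$:

$$G=\begin{cases}H_{-\ell}^+-H_\ell^+,&\Re z\le-\ell,\\ f'-H_\ell^+-H_{-\ell}^-,&|\Re z|\le\ell,\\ H_\ell^--H_{-\ell}^-,&\Re z\ge\ell.\end{cases}$$

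Each integral is evaluated at distance at least $\delta$ from its arc, which has length $2\pi\delta$. Throughout the strip, it follows that

$$\big|G(z)-f'(z)\mathbf 1_{|\Re z|\le\ell}\big|\le Ce^{12\mu}\sum_{t=\pm\ell}e^{-\mu c_\kappa\cosh(\kappa\gamma(\Re z-t))}. \tag{B.2}$$

By (B.1) and $\mu=o(L)$, the right side is at most $e^{-L}$ when $\Re z\in I_{3\eta}$. Its integral along a horizontal line is at most $Ce^{12\mu}/\gamma$.

### B.2 A CONTINUOUS READOUT

Following QUILL's density formula, define

$$a(t)=\Re\,\frac1{2\delta}\int_{-\delta}^{\delta}G(t+iv)\,dv,\qquad a_f(z)=\frac1{2\delta}\int_{-\delta}^{\delta}f'(z+iv)\,dv.$$

The function $a_f$ is real on $I_r$ and equals $f'+O(\delta)$ there. By (B.2),

$$|a-a_f|\le e^{-L}\ \text{ on }I_{3\eta},\qquad\|a\|_{L^1(\mathbb R)}\le V(r)+Ce^{12\mu}/\gamma. \tag{B.3}$$

Vertical averaging multiplies the Fourier transform of $G$ by $\sinh(\delta\xi)/(\delta\xi)$. This is the reciprocal of the transform of $\frac\gamma2\operatorname{sech}^2(\gamma x)$, so convolving $a$ with that kernel returns $\Re G$. Integrating and using (B.2), we obtain a constant $b$ such that

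$$f(x)=b+\frac12\int_{\mathbb R}a(t)\tanh(\gamma(x-t))\,dt+O(e^{-L}),\qquad x\in\Omega. \tag{B.4}$$

To separate the core from the halo, put $\beta=\sqrt L/\eta$ and

$$\chi(z)=\frac\beta{\sqrt\pi}\int_{I_{2\eta}}e^{-\beta^2(z-t)^2}dt.$$

On the real line, $0\le\chi\le1$. Moreover, $1-\chi\le e^{-L}$ on $I_\eta$, and $\chi(t)\le e^{-L}$ for $|t|\ge1+3\eta$. Off the real line, $|\chi(t+iy)|\le e^{\beta^2y^2}\chi(t)$. By (B.3), replacing $a$ with

$$\underbrace{a_f\chi\,\mathbf 1_{I_{3\eta}}}_{\text{core}}+\underbrace{a(1-\chi)\,\mathbf 1_{\mathbb R\setminus I_\eta}}_{\text{halo}}$$

changes (B.4) by at most $e^{-L+o(L)}$.

### B.3 DISCRETIZATION

**The core.** We use the following midpoint estimate (Javed & Trefethen, 2014; Lemma A.1.3 of Anonymous, 2026). Suppose $T$ is holomorphic near $J+i[-\sigma,\sigma]$, with modulus at most $T_{\rm h}$ on the horizontal edges and $T_{\rm v}$ on the vertical edges. Then the midpoint rule on the interval $J$, with cell length $h$, has error at most

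$$\frac{2|J|\,T_{\rm h}}{e^{2\pi\sigma/h}-1}+2\sigma T_{\rm v}.$$

Apply this to $T(z)=a_f(z)\chi(z)\tanh(\gamma(x-z))$, with $J=I_{3\eta}$, $\sigma=\kappa\delta$, and

$$N=\Big\lceil\frac{(2+6\eta)\gamma L}{\kappa\pi^2}\Big\rceil$$

cells. Then $2\pi\sigma/h\ge L$. Since $\beta^2\sigma^2=o(L)$, inequality (A.1) gives $T_{\rm h}\le e^{o(L)}$ and $T_{\rm v}\le e^{-L+o(L)}$. The quadrature error is at most $e^{-L+o(L)}$, uniformly in $x\in\Omega$.

The core weights are $\frac h2a_f(x_j)\chi(x_j)$. The function $|a_f|\chi$ has Lipschitz constant $O(\sqrt L)$ on $J$, and $h=O(1/L)$. The core readout norm is therefore at most $\frac12\int|a|\chi+o(1)$.

**The halo.** Let $n_0=\lceil L/(2\gamma\eta)\rceil$. For $t\ge1+\eta$ and $x\in\Omega$,

$$\Big|\tanh(\gamma(x-t))+1+2\sum_{n=1}^{n_0}(-1)^ne^{2\gamma n(x-t)}\Big|\le2e^{-L}. \tag{B.5}$$

If the right halo has nonzero mass, normalize $|a|(1-\chi)\,dt$ on $t\ge1+\eta$ to a probability measure. The mean of the vector

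$$\operatorname{sgn}(a(t))\,\big(e^{-2\gamma nt}\big)_{n=0}^{n_0}$$

lies in the convex hull of its values. By Carathéodory's theorem, it is a convex combination of at most $n_0+2$ of them.

The right halo can thus be replaced by $n_0+2$ neurons with the same moments and no greater mass. By (B.5), the error is at most $Ce^{-L}\|a\|_1$. The left halo is symmetric. Together they have readout norm at most $\frac12\int|a|(1-\chi)$.

### B.4 THE UPPER BOUND IN THEOREM 3.1

The resulting network has uniform error at most $e^{-L+o(L)}$. Its readout norm is at most

$$V(r)/2+Ce^{12\mu}/\gamma+o(1).$$

In setting (A), this tends to $V(r)/2<M$. In setting (B), it is $O(\sqrt M)$, which is eventually below $M$. The width is at most

$$N+2n_0+4=(1+o(1))\frac{2(1+3\eta)}{\pi^2\kappa^2(r-3\eta)}\,L\log\frac Lm.$$

Running the construction with $(1+\eta)L$ in place of $L$ makes the error at most $\varepsilon$. Letting $\eta\downarrow0$, $\kappa\uparrow1$ and $r\uparrow d$ after $\varepsilon\to0$ completes the proof. □

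## C PROOF OF THEOREM 4.1

The upper bound follows from $W_K\le W_1$. The lower bound uses a standard weak Harnack inequality.

**Lemma C.1 (Spreading smallness).** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $x$ be real, and let $u\ge0$ be superharmonic on $|z-x|<\rho$. Then on $|z-x|\le\rho/2$, the function $u$ is at least $c_0$ times its average over $[x-\rho/2,x+\rho/2]$.*

*Proof.* Rescale to the unit disc. By the Riesz decomposition, $u$ is a nonnegative harmonic function plus a positive mixture of Green functions $g(z,\zeta)=\log|(1-\bar\zeta z)/(z-\zeta)|$. Harnack's inequality handles the harmonic part. For the rest, $g(z,\zeta)\ge c(1-|\zeta|)$ when $|z|\le1/2$, while $\int_{-1/2}^{1/2}g(t,\zeta)\,dt\le C(1-|\zeta|)$. □

### C.1 SEPARATING THE SLOPES

Fix $r>d$ such that $f$ is analytic on $I_r$. Fix $\eta\in(0,1)$ with

$$2M/\cos^2\eta<V(r). \tag{C.1}$$

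We will choose a small $\tau>0$ depending only on $r$, and then a small $\theta>0$. Other constants may depend on $f,M,K,r,\eta,\tau$, but not on $\theta$.

Suppose that along a sequence $\varepsilon\to0$ there are admissible networks with $W\le\theta L\log L$. By Lemma A.1, $G_0=f'-q_\circ'$ satisfies $|G_0|\le e^{-L/3}$ on $\Omega\setminus X_0$, where $|X_0|=o(1)$.

Group the neurons of $q_\circ$ by slope into $q_1,q_2,\dots$, with $L^4\ge\gamma_1>\gamma_2>\cdots$. Group $k$ has period $ip_k$, where $p_k=\pi/\gamma_k$. Put

$$Y_0=\frac1{\tau\log L},\qquad Y_k=Y_0+p_1+\dots+p_k.$$

Let $n\ge0$ be the first index for which either no further group exists or $\gamma_{n+1}Y_n\le\eta$. For $1\le k\le n$ we have $p_k<\pi Y_{k-1}/\eta$, so

$$Y_n\le(1+\pi/\eta)^KY_0\le C/\log L. \tag{C.2}$$

Every slope in $q_{\rm low}=\sum_{k>n}q_k$ is at most $\eta/Y_n$.

### C.2 THE RESIDUAL IS SMALL ON VERTICAL SEGMENTS

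**Lemma C.2.** *If $\theta$ is small enough, there is a set of $x\in\Omega$, of measure at least $1$ and containing no center, on which*

$$|G_0(x+iy)|\le e^{-cL}\qquad\text{for all }0\le y\le p_1+\dots+p_n.$$

*Proof.* The case $n=0$ is immediate. Otherwise define

$$G_k(z)=G_{k-1}(z+ip_k)-G_{k-1}(z),\qquad\alpha_k=\tfrac13(c_0/8)^k.$$

We show inductively, for $1\le k\le n$, that

$$\sup_{|y|\le Kp_k}|G_{k-1}(x+iy)|\le\tfrac12e^{-\alpha_kL}\quad(x\in\Omega\setminus X_k),\qquad|X_k|\le C\theta+o(1). \tag{C.3}$$

This implies $|G_k|\le e^{-\alpha_kL}$ on $\Omega\setminus X_k$. That bound is all the next step needs, and it holds for $k=0$.

*Removing the poles.* By periodicity, $G_{k-1}$ is a signed sum of $2^{k-1}$ vertical translates of $f'-\sum_{l\ge k}q_l'$. Each translated neuron has double poles on the vertical line through its center, spaced at least $p_k$ apart.

Let $\rho=2Kp_k$ and fix $x\in\Omega$. List the poles $\zeta$ of all translated neurons in $|\zeta-x|\le2\rho$, with repetitions. Each neuron contributes at most $C$ entries. Put

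$$\Pi(z)=\prod_\zeta\Big(\frac{z-\zeta}{3\rho}\Big)^2.$$

On $|z-x|\le\rho$, every factor has modulus at most one, and $G_{k-1}\Pi$ is holomorphic.

We claim $|G_{k-1}\Pi|\le L^9$ on this disc. We have $|\operatorname{sech}^2w|\le C(1+\operatorname{dist}(w,\text{poles})^{-2})$. After multiplication by $\Pi$, a neuron of slope $\gamma\in[1,L^4]$ therefore contributes at most

$$C|w_j|\gamma\big(1+(\gamma\rho)^{-2}\big)\le C|w_j|L^8.$$

All imaginary parts involved are $o(1)$ by (C.2). Neurons with $\gamma<1$ thus contribute $O(|w_j|)$, and the translates of $f'$ are bounded. This proves the claim.

*Spreading smallness.* Discard $x$ if the segment $[x-\rho/2,x+\rho/2]$ leaves $\Omega$ or has more than half its length in $X_{k-1}$. This removes measure at most $\rho+2|X_{k-1}|$. For the remaining $x$, apply Lemma C.1 to $\log(L^9/|G_{k-1}\Pi|)$. For $|y|\le\rho/2$, it gives

$$\log|G_{k-1}(x+iy)|\le9\log L-\frac{c_0\alpha_{k-1}}2L+C\sum_{j=1}^W\log^+\frac{3\rho}{|x-x_j|}.$$

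The integral of the last term over $x\in\mathbb R$ is at most $C\rho W$, which is at most $C\theta L$ by (C.2). By Markov's inequality, that term is at most $c_0\alpha_{k-1}L/4$ outside a set of measure $C\theta$. This proves (C.3).

*Summing the differences.* Choose $\theta$ so that $X_1\cup\dots\cup X_n$ eventually has measure less than $1$. Let $x$ lie outside this union and not be a center. Put

$$B_k=\sup_{0\le y\le Kp_n}|G_k(x+iy)|.$$

By (C.3), $B_{n-1}\le e^{-\alpha_nL}$. For $k<n$, write $y=y_0+Np_k$ with $0\le y_0<p_k$, and telescope the definition of $G_k$. Since $N\le Kp_n/p_k\le L^4$,

$$B_{k-1}\le e^{-\alpha_kL}+L^4B_k.$$

Hence $B_0\le KL^{4K}e^{-\alpha_KL}$. Finally, $p_1+\dots+p_n\le Kp_n$. □

### C.3 AVERAGING OUT THE STEEP GROUPS

Define

$$(\mathcal AF)(z)=\int_{[0,1]^n}F\big(z+i(t_1p_1+\dots+t_np_n)\big)\,dt,$$

with $\mathcal A$ the identity when $n=0$. If $x$ is not a center and $k\le n$, then $\mathcal Aq_k'(x)=0$: integrate first in $t_k$ and use the periodicity of $q_k$. Thus

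$$v=\mathcal A(f'-q_{\rm low}')$$

agrees with $\mathcal AG_0$ at such points. By Lemma C.2, $|v|\le e^{-cL}$ on a subset of $\Omega$ of measure at least $1$.

Within distance $Y_0$ of $I_r$, the average defining $v$ involves only heights at most $Y_n$. Every slope in $q_{\rm low}$ is at most $\eta/Y_n$. By (A.1), $v$ is holomorphic there and $|v|\le C\log L\le L$.

The nonnegative superharmonic function $u=\log(L/|v|)$ therefore has average at least $cL$ on some segment of $\Omega$ of length $Y_0$. Apply Lemma C.1 with $\rho=Y_0$, and then move the center repeatedly by $Y_0/2$. Each step loses at most a factor $c_0/2$, since half of the new segment lies in the previous one.

Reaching any point of $I_r$ takes at most $1+2(2+r)\tau\log L$ steps. Choose $\tau$ so that $2(2+r)\tau\log(2/c_0)\le1/2$. Then $u\ge c\sqrt L$ on $I_r$, and so $v\to0$ uniformly there.

By (C.2), $\mathcal Af'\to f'$ uniformly on $I_r$. Using (A.1) once more,

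$$V(r)\le\int_{\mathbb R}|\mathcal Aq_{\rm low}'|+o(1)\le\frac{2M}{\cos^2\eta}+o(1).$$

This contradicts (C.1). Hence $W_K(f,\varepsilon,M)>\theta L\log L$ for all sufficiently small $\varepsilon$. □
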